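# Partially Observable Markov Decision Processes: How Smooth Can the Continuation-Value Frontier Be?

Claude

*Autonomous unpublished manuscript*

Zhang (2010) proved that a discounted partially observable Markov decision process (POMDP) with finite state, action, and observation sets has a unique infinite-horizon continuation-value frontier, and asked whether smooth surfaces can arise in such a model. We answer this question and find two sharp thresholds. First, the entire frontier of an $n$-state model can be a real-analytic hypersurface of positive curvature if and only if $n\geqslant3$. Second, a nonaffine optimal value function can have a Hölder continuous gradient of any exponent below one, but never a Lipschitz gradient. In particular, no frontier is the positive part of a sphere. We also show that, for $n\geqslant3$, every strongly convex polynomial on the belief simplex equals the value function of an $n$-state model outside an arbitrarily small open set. All results hold for every discount factor in $(0,1)$.

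*Subject classifications*: dynamic programming: Markov, infinite horizon; mathematics: convexity.

## 1. Introduction and Literature Review

In a POMDP, a decision maker controls a Markov chain whose state is seen only through noisy signals. A policy earns one expected reward from each initial state, so its performance is a vector. Over a finite horizon, finitely many such vectors describe the optimal solution, and the optimal value is a piecewise-linear convex function of the belief (Smallwood and Sondik 1973). Over an infinite horizon, the value is a uniform limit of such functions. This fact says nothing about its shape beyond convexity and continuity.

Zhang (2010) developed a theory based on the value vectors themselves. His Theorems 2 and 3 show that the attainable vectors obey a recursion made of Minkowski sums and convex hulls, and that this recursion determines a unique infinite-horizon *continuation-value frontier*. His definitions allow the frontier to be smooth, with the sphere as an example. In his §3.1, he leaves open whether smooth surfaces can occur when states, actions, and observations are finite.

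We strengthen the existence and uniqueness theorem by determining how regular its solution can be. There are four main results.

1. For every $n\geqslant3$, there is an explicit $n$-state model whose whole frontier is an analytic hypersurface of positive curvature (Theorem 1). This is impossible with two states, and it is impossible when all transition and observation probabilities are positive (Theorem 3).
2. In every model, the suitably normalized curvature of the value function is either identically zero or unbounded (Theorem 2). Hence a value function with a Lipschitz gradient is affine, and the sphere does not occur.
3. With $n\geqslant3$ states and positive probabilities, the value function can equal any prescribed strongly convex polynomial outside any prescribed nonempty open set of beliefs. No auxiliary states are needed (Theorem 5).
4. The Lipschitz threshold is exact. For every $\alpha<1$, some model with positive probabilities has a nonaffine value function with no kink anywhere and an $\alpha$-Hölder gradient (Theorem 6). The number of actions must tend to infinity as $\alpha\to1$ (Theorem 7).

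We now review the closest work. Within the decision-process literature, Sondik (1978) identifies finitely transient policies as a case in which piecewise linearity survives over the infinite horizon. Dadashi et al. (2019) describe the polyhedral set of value vectors of a fully observed process. Anderson and Montúfar (2026) show that the value vectors of *memoryless* stochastic POMDP policies form a semialgebraic set, whose boundary may be curved. That curvature comes from the restriction on policies, whereas the frontier studied here is taken over all policies. Main and Randour (2025) exhibit a multiobjective process with two discount factors whose payoff set has infinitely many extreme points. To our knowledge, the results above have not appeared in this literature.

A second stream concerns self-affine sets. It is classical that a parabolic arc is a union of smaller affine copies of itself. Bandt and Kravchenko (2011) show that parabolic arcs and segments are the only twice continuously differentiable self-affine plane curves. Feng and Käenmäki (2018) study self-affine subsets of analytic curves and algebraic surfaces, and rule out compact algebraic surfaces. Culik and Karhumäki (1994) use subdivision to compute polynomials by weighted automata, and Turakainen (1969) embeds arbitrary matrices in stochastic ones.

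We use subdivision and Turakainen's device, and claim neither as new. Together they readily produce a curved piece of low dimension in a model with extra states. They do not control the whole frontier, and the obstructions just cited do not cover Minkowski sums. Smaller borrowed ideas are credited where they appear.

Section 2 fixes the model. Section 3 constructs a smooth frontier, and §4 proves the obstructions. Section 5 treats value functions of prescribed shape, and §6 treats value functions without kinks. Section 7 lists what remains open. The proofs are in the appendix.

## 2. Model Description and Basic Facts

We use the model of Zhang (2010). There are $n\geqslant2$ states, a finite action set $A$, a finite observation set $\Theta$, and a discount factor $\beta\in(0,1)$. Action $a$ has a reward vector $g^a$ and a stochastic transition matrix $P^a$. The diagonal matrix $R^a(\theta)$ lists the probability of observing $\theta$ in each new state, so $\sum_\theta R^a(\theta)=I$. Put $M^a_\theta=P^aR^a(\theta)$.

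Beliefs are row vectors, value vectors are columns, and $e$ is the column of ones. Thus $\sum_\theta M^a_\theta e=e$. The belief simplex is $\Pi$, and $\Pi^+$ is the set of strictly positive beliefs. We write $|\cdot|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

By Zhang (2010, Theorems 2 and 3), the set $U$ of attainable value vectors is the unique nonempty compact solution of
$$U=Co\Big(\bigcup_{a\in A}\Big(g^a+\beta\sum_{\theta\in\Theta}M^a_\theta U\Big)\Big),$$
where $Co$ denotes the convex hull and the sum is a Minkowski sum. The *frontier* $\overline U$ is the closure of the set of points of $U$ that maximize $\pi u$ for some $\pi\in\Pi^+$. The *value function* is
$$V(x)=\max_{u\in U}xu=\max_{u\in\overline U}xu,\qquad x\in\mathbb R^n_+.$$
It is convex, Lipschitz, and positively homogeneous, and it satisfies
$$V(x)=\max_{a\in A}Q^a(x),\qquad Q^a(x)=xg^a+\beta\sum_{\theta\in\Theta}V(xM^a_\theta).\tag{1}$$

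The right side of (1) is a contraction in the supremum norm on $\Pi$. Hence $V$ is the only continuous, positively homogeneous solution. Each construction below proposes a function and then supplies actions for which it solves (1).

At a strictly positive $x$, the function $V$ is differentiable exactly when the maximizer of $xu$ over $U$ is unique. The maximizer is then $\nabla V(x)$. The frontier is a single point exactly when $V$ is affine on $\Pi$.

**Definition 1.** A POMDP has *full support* if all its transition and observation probabilities are positive.

**Definition 2.** A compact set $S\subset\mathbb R^n$ is *uniformly curved* if there are a constant $c>0$ and a continuous field $\nu$ of unit row vectors on $S$ such that
$$\nu(u)(u-v)\geqslant c|u-v|^2\qquad\text{for all }u,v\in S.\tag{2}$$
It is a *smooth curved surface* if it is also the image of $[0,1]^{n-1}$ under a real-analytic embedding.

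Every compact subset of a sphere is uniformly curved. On a smooth curved surface, $\nu$ is a normal field, and (2) makes all principal curvatures positive.

## 3. A Smooth Continuation-Value Frontier

### 3.1. Subdivision of Parabolic Arcs

Let $n\geqslant3$, $d=n-1$, and $\lambda=1/(6n)$. Put $b_1=b_2=2\lambda$ and $b_i=0$ for $3\leqslant i\leqslant d$. Define
$$\psi_i(w)=b_iw+\tfrac12\lambda w^2,\qquad H_i(s,z)=\max_{0\leqslant w\leqslant1}\{ws-\psi_i(w)z\}.$$
Each $H_i$ is the support function of a parabolic arc. Cutting the arc into $k$ pieces gives an identity of the same type as (1).

**Lemma 1.** *Let $k$ be a positive integer and $c_i(j)=b_i(1-1/k)+\lambda j/k$. Then*
$$H_i(s,z)=\max_{j=0,\dots,k-1}\Big\{\frac jk\,s-\psi_i\Big(\frac jk\Big)z+\frac1kH_i\Big(s-c_i(j)z,\frac zk\Big)\Big\}.$$

### 3.2. A Minkowski Sum of Arcs as a Frontier

A sum of $d$ suitably placed arcs is a hypersurface in $\mathbb R^n$. The difficulty is to subdivide all the arcs with one nonnegative transition matrix on only $n$ states. We place them so that one observation sees only the first arc and a second observation sees only the others. Label the states $0,1,\dots,d$, and for $w\in[0,1]^d$ define $u(w)\in\mathbb R^n$ by
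$$u_0=-\sum_{i=1}^dw_i,\qquad u_1=w_1-\sum_{i=2}^d\psi_i(w_i),\qquad u_2=w_2-\psi_1(w_1),\qquad u_i=w_i\quad(i\geqslant3).\tag{3}$$

**Theorem 1.** *Let $n\geqslant3$, $\beta\in(0,1)$, and $k=\max\{6n,\lceil4/\beta\rceil\}$. There is a POMDP with $n$ states, $n+2$ observations, and $k^{n-1}$ actions whose frontier is exactly $u([0,1]^{n-1})$. This set is a smooth curved surface, and each of its points is the unique optimal value vector for some belief in $\Pi^+$.*

**Example 1.** Let $n=3$, $\beta\geqslant2/9$, and $\psi(w)=w/9+w^2/36$. A model with 324 actions and five observations has the frontier
$$\{(-w_1-w_2,\ w_1-\psi(w_2),\ w_2-\psi(w_1)):\ 0\leqslant w_1,w_2\leqslant1\}.$$
Every finite-horizon frontier of this model is polyhedral, but the infinite-horizon frontier contains no line segment.

## 4. Limits of Smoothness

### 4.1. A Zero–Infinity Law for Curvature

Bayesian updating cannot magnify the *relative* size of a perturbation of an unnormalized belief. We therefore measure curvature against relative perturbations. Call $\delta\in\mathbb R^n$ *admissible at* $x\in\mathbb R^n_+$ if $|\delta_i|\leqslant x_i$ for all $i$. Let $V'(x;\delta)$ be the one-sided directional derivative, and put
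$$B(x,\delta,\varepsilon)=V(x+\varepsilon\delta)-V(x)-\varepsilon V'(x;\delta)\geqslant0.$$

**Definition 3.** For $\gamma>1$, the *curvature of order $\gamma$* at $x$ is
$$\kappa_\gamma(x)=\sup_{\delta\text{ admissible at }x}\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-\gamma}B(x,\delta,\varepsilon)\in[0,\infty].$$

The definition is one-sided, so a piecewise-linear function has zero curvature even at its kinks.

**Theorem 2.** *In every POMDP and for every $\gamma>1$,*
$$\kappa_\gamma(x)\leqslant\beta\max_{a\in A}\sum_{\theta\in\Theta}\kappa_\gamma(xM^a_\theta).\tag{4}$$
*Consequently, $\sup_\Pi\kappa_\gamma$ is either $0$ or $\infty$. Under full support, $\kappa_\gamma$ vanishes if it is bounded on every compact subset of $\Pi^+$.*

**Corollary 1.** (1) *If $\nabla V$ exists and is Lipschitz on $\Pi^+$, the frontier is a single point.* (2) *Let $S$ be a sphere or, more generally, the $C^2$ boundary of a convex body with positive Gauss curvature. The part of $S$ with nonnegative outer normals is not the frontier of any POMDP.*

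There is no conflict with Theorem 1. In that model, $\kappa_2$ is unbounded near the boundary of the simplex.

### 4.2. Two-State and Full-Support Models

With two states or with full support, unbounded curvature near the boundary cannot sustain a uniformly curved frontier.

**Theorem 3.** *Suppose that $n=2$ or that the POMDP has full support. If the frontier is uniformly curved, it is a single point. Hence, for each $\beta\in(0,1)$, some $n$-state POMDP has a smooth curved surface as its frontier if and only if $n\geqslant3$.*

With two states, allowing corners, straight pieces, and points of zero curvature does not help. An *analytic arc* is the image of $[0,1]$ under a map that is real-analytic in a neighborhood of $[0,1]$.

**Theorem 4.** *If $n=2$ and the frontier is a finite union of analytic arcs, then $V$ is piecewise linear with finitely many pieces.*

Mere differentiability of the frontier, meaning a unique supporting belief at each point, is a much weaker property. It can hold with two states.

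**Example 2.** The state never changes. In each period, the decision maker guesses it and earns one, unobserved, for a correct guess. A binary signal has law $(1/2,1/2)$ in state 1 and $(2/3,1/3)$ in state 2. Guesses do not affect information, so
$$V(x)=\sum_{t\geqslant0}\beta^t\sum_{j=0}^t\binom tj\max\{2^{-t}x_1,\ 2^j3^{-t}x_2\}.$$
There is a kink at each ratio $x_1/x_2=(4/3)^j(2/3)^{t-j}$. These ratios are dense in $(0,\infty)$, because $\log(4/3)$ and $\log(2/3)$ have opposite signs and an irrational quotient. Thus $V$ is strictly convex on $\Pi$, and no frontier point is optimal for two beliefs. Nevertheless, each kink contributes a straight edge to the frontier. Mayberry (1967) found similar dense kinks in discounted repeated games.

## 5. Value Functions of Prescribed Shape

Corollary 1 says that a curved value function must be irregular somewhere. We now show that the irregularity can be confined to an arbitrarily small set.

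### 5.1. A Finite Library of Convex Functions

Fix an integer $D\geqslant2$. Let $\mathcal P$ consist of the polynomials $1$ and $1\pm r^j/2$ for $1\leqslant j\leqslant D-2$. All are positive on $[-1,1]$. For $\rho\in\mathcal P$, define the convex, positively homogeneous function
$$W_\rho(s,z)=\int_{-1}^1(s-rz)_+\,\rho(r)\,dr.$$
For large $k$, the function $W_\rho(\cdot,1/k)$ has a bounded slope and a large second derivative on a short interval. Small multiples of it can therefore supply all the curvature of a polynomial, one small region at a time.

**Lemma 2.** *Let $X\subset\mathbb R^N$ be compact and convex with nonempty interior, and let $C_0\geqslant0$. Let $\varphi$ be a polynomial of degree at most $D$ whose Hessian is positive definite on $X$. There are linear forms $\ell_1,\dots,\ell_L$, with $|\ell_i(\xi-t)|\leqslant1$ for $\xi,t\in X$, and a constant $C$ with the following property. For every sufficiently large $k$, the restriction of $\varphi$ to $X$ is the maximum of finitely many functions*
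$$h(\xi)+\sum_{i=1}^L\sum_{\rho\in\mathcal P}c_{i\rho}\Big[W_\rho\big(\ell_i(\xi-t),1/k\big)+C_0\,\ell_i(\xi-t)^2\Big],\tag{5}$$
*where $h$ is affine, $t\in X$, $c_{i\rho}\geqslant0$, and $\sum c_{i\rho}\leqslant C/k$.*

The constant $C_0$ is needed only in §6.

### 5.2. Storing the Library in the Belief Simplex

We store copies of the functions $W_\rho$ in small disjoint regions of $\Pi$. A transition moves every belief close to one fixed belief, and the observation then carries it into one of these regions. Each stored function is in turn generated from the library by subdivision.

**Theorem 5.** *Let $n\geqslant3$ and $\beta\in(0,1)$. Let $\varphi$ be a polynomial on $\Pi$ whose Hessian along $\Pi$ is positive definite at every point of $\Pi$. Let $O$ be a nonempty relatively open subset of $\Pi$. There is an $n$-state POMDP with full support such that $V=\varphi$ on $\Pi\setminus O$.*

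By Corollary 1, the theorem fails for empty $O$.

**Example 3.** Take $\varphi(\pi)=|\pi|^2$. At each positive belief outside the closure of $O$, the unique optimal value vector has components $2\pi_i-|\pi|^2$. Thus a full-support frontier can coincide with a paraboloid except over an arbitrarily small set of normal directions.

## 6. Value Functions Without Kinks

The value functions constructed so far have kinks, either on the boundary of $\Pi$ or inside $O$. One might suspect that every nonaffine value function has one. This is false. The construction uses the following realization lemma, in which a *box* is a product of nondegenerate compact intervals.

**Lemma 3.** *Let $v$ be continuous on a box $X$, and suppose that*
$$v(\xi)=\max_a\Big\{h_a(\xi)+\sum_\theta c_{a\theta}\,v(T_{a\theta}\xi)\Big\},\qquad\xi\in X.\tag{6}$$
*Here the index sets are finite, each $h_a$ is affine, each $T_{a\theta}$ is an affine map of $X$ into its interior, $c_{a\theta}\geqslant0$, and $\sum_\theta c_{a\theta}<\beta$. Then there are a full-support POMDP with discount factor $\beta$ and an affine map $\xi(\cdot)$ of its belief simplex onto $X$ such that $V(\pi)=v(\xi(\pi))$.*

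Repeated subdivision of $W_\rho(s,z)$ drives $z$ to zero, where there is a kink. To avoid it, we give each piece of each subdivision its own cell in a space of high dimension, and multiply the piece by a smooth cutoff. A cube of dimension $d$ contains $2^d$ disjoint cubes of one-third its side. For large $d$, the pieces therefore shrink much faster than their cells, and their sum is differentiable.

**Theorem 6.** *For all $\alpha,\beta\in(0,1)$, there is a full-support POMDP with discount factor $\beta$ whose value function is not affine, is continuously differentiable on all of $\Pi$, and has an $\alpha$-Hölder gradient.*

Thus the Lipschitz hypothesis in Corollary 1 cannot be replaced by any smaller Hölder exponent. For a given model, however, the exponent is bounded away from one.

**Theorem 7.** *Suppose that a full-support POMDP has a nonaffine value function whose gradient exists and is $\alpha$-Hölder on $\Pi^+$, where $0<\alpha<1$. Then $|A|\geqslant\beta^{-1/(1-\alpha)}$.*

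## 7. Conclusion

Smooth surfaces do arise as infinite-horizon continuation-value frontiers. Three states are necessary and sufficient for the whole frontier to be a smooth curved surface. Discounting imposes a limit at second order: a nonaffine value function can have a gradient of any Hölder exponent below one, but not a Lipschitz gradient.

Two questions are not settled here. First, Theorems 3 and 4 make assumptions on the whole frontier. We do not know whether an otherwise irregular two-state frontier can contain one positively curved $C^2$ arc. Second, the models of Theorem 6 have many states, and their frontiers lie in proper subspaces of $\mathbb R^n$. We do not know the least number of states needed, or whether such a value function can also be strictly convex on $\Pi$.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Lemma 1.** Write $w=(j+v)/k$ with $v\in[0,1]$. Expanding the square gives
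$$\psi_i(w)=\psi_i(j/k)+c_i(j)\,v/k+\psi_i(v)/k^2.$$
Substitute this into the definition of $H_i$, and maximize first over $v$ and then over $j$. □

**Proof of Theorem 1.** Put $s_i(x)=x_i-x_0$. Put $z_1(x)=x_2$, and $z_i(x)=x_1$ for $i\geqslant2$. By (3), $xu(w)=\sum_i[w_is_i(x)-\psi_i(w_i)z_i(x)]$. The candidate value function is
$$\widehat V(x)=\max_{w\in[0,1]^d}xu(w)=\sum_{i=1}^dH_i(s_i(x),z_i(x)).$$
Because $\psi_i\geqslant0$ on $[0,1]$ and $\psi_i(0)=0$,
$$H_i(s,z)=0\qquad\text{if }s\leqslant0\leqslant z.\tag{7}$$

(1) *Transitions.* An action is a vector $(j_1,\dots,j_d)\in\{0,\dots,k-1\}^d$. Fix one and write $c_i=c_i(j_i)$. Then $c_1,c_2\in[\lambda,3\lambda]$, $c_i\in[0,\lambda]$ for $i\geqslant3$, and $1/k\leqslant\lambda$.

State 1 moves to state 0 with probability $c_2$, and to each state $i\geqslant3$ with probability $c_2-c_i$. State 2 moves to state 0, and to each state $i\geqslant3$, with probability $c_1$ each. These two states stay unchanged with the remaining probabilities $p_1,p_2\geqslant1-3\lambda(d-1)\geqslant1/2$. All other states are absorbing. Thus $y=xP$ has components
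$$y_0=x_0+c_2x_1+c_1x_2,\quad y_1=p_1x_1,\quad y_2=p_2x_2,\quad y_i=x_i+(c_2-c_i)x_1+c_1x_2\quad(i\geqslant3).$$

(2) *Observations.* Let $r=1/(\beta k)\leqslant1/4$. Two observations have the matrices
$$R_{\rm I}=r\operatorname{diag}\Big(1,\frac{1+c_2}{p_1},\frac1{kp_2},0,\dots,0\Big),\qquad R_{\rm II}=r\operatorname{diag}\Big(1,\frac1{kp_1},\frac{1+c_1}{p_2},1,\dots,1\Big).$$
Each diagonal entry of their sum is at most $2r(1+4\lambda)\leqslant1$. With the remaining probability, the new state is revealed, which accounts for $n$ more observations. By homogeneity, each revealing observation contributes a linear function of $x$ to (1).

(3) *Verification.* We have
$$yR_{\rm I}=r\big(y_0,(1+c_2)x_1,x_2/k,0,\dots,0\big),\qquad yR_{\rm II}=r\big(y_0,x_1/k,(1+c_1)x_2,y_3,\dots,y_d\big).$$
At the first vector with $i=1$, and at the second with any $i\geqslant2$, the pair $(s_i,z_i)$ equals
$$r\big(s_i(x)-c_iz_i(x),\ z_i(x)/k\big).$$
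In all other cases $s_i\leqslant0$, because $c_1,c_2\geqslant1/k$, and (7) applies. Hence
$$\beta\widehat V(yR_{\rm I})+\beta\widehat V(yR_{\rm II})=\frac1k\sum_iH_i\big(s_i(x)-c_iz_i(x),\ z_i(x)/k\big).$$
Choose the reward vector so that the reward and the revealing observations together contribute $\sum_i[(j_i/k)s_i(x)-\psi_i(j_i/k)z_i(x)]$. The maximum over actions now separates over $i$. By Lemma 1, $\widehat V$ solves (1), so $V=\widehat V$.

(4) *The frontier.* For strictly positive $x$, the function $w\mapsto xu(w)$ is strictly concave. It has a unique maximizer $w$, and $\nabla V(x)=u(w)$. Thus $\overline U\subset u([0,1]^d)$.

Conversely, given $w$, define $x=x(w)$ by
$$x_0=1,\qquad x_1=\frac{1+\psi_1'(w_1)}{1-\psi_1'(w_1)\psi_2'(w_2)},\qquad x_i=1+\psi_i'(w_i)x_1\quad(i\geqslant2).$$
Because $0\leqslant\psi_i'<1$, all components are at least one. Also, $s_i(x)=\psi_i'(w_i)z_i(x)$ for every $i$. Therefore, for $v\in[0,1]^d$,
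$$x\,\big(u(w)-u(v)\big)=\frac\lambda2\sum_iz_i(x)(w_i-v_i)^2\geqslant\frac\lambda2|w-v|^2.\tag{8}$$
So $u(w)=\nabla V(x(w))$, the frontier is all of $u([0,1]^d)$, and $u$ is injective.

The Jacobian determinant of $(u_1,\dots,u_d)$ is $1-\psi_1'(w_1)\psi_2'(w_2)>0$, so $u$ is a polynomial embedding. Finally, $u$ is Lipschitz and $x(w)$ is continuous and bounded. Hence (8) gives (2) with $\nu=x(w)/|x(w)|$. □

**Proof of Theorem 2.** Fix $x$ and an admissible $\delta$. Take a sequence $\varepsilon_j\downarrow0$ that attains the upper limit in Definition 3. Because $A$ is finite, we may pass to a subsequence along which one action $a$ is optimal at every $x+\varepsilon_j\delta$. By continuity, $a$ is optimal at $x$.

The difference quotients of $V$ and $Q^a$ agree along this sequence, so their directional derivatives at $x$ in direction $\delta$ agree. The linear reward term cancels, and
$$B(x,\delta,\varepsilon_j)=\beta\sum_\theta B(xM^a_\theta,\delta M^a_\theta,\varepsilon_j).$$
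Since $M^a_\theta$ is nonnegative, $\delta M^a_\theta$ is admissible at $xM^a_\theta$. This proves (4).

The function $\kappa_\gamma$ is positively homogeneous, $\kappa_\gamma(0)=0$, and $\sum_\theta xM^a_\theta e=1$ for $x\in\Pi$. Thus (4) gives $\sup_\Pi\kappa_\gamma\leqslant\beta\sup_{\Pi_0}\kappa_\gamma$, where $\Pi_0\subset\Pi$ is the set of all one-step posterior beliefs. A finite supremum over $\Pi$ must therefore be zero. Under full support, $\Pi_0$ is a compact subset of $\Pi^+$, which gives the last assertion. □

**Proof of Corollary 1.** We first show that
$$\kappa_2\equiv0\ \text{ and }\ V\text{ differentiable on }\Pi^+\quad\Longrightarrow\quad V\text{ affine on }\Pi.\tag{9}$$
This is the classical argument of Schwarz. Let $f:[0,1]\to\mathbb R$ be the restriction of $V$ to a segment in $\Pi^+$, minus its chord. The hypotheses give $f(t+\varepsilon)+f(t-\varepsilon)-2f(t)=o(\varepsilon^2)$ at each interior $t$. If the convex function $f$ is not zero, then $f(t)+\eta t(1-t)$ has a negative interior minimum for small $\eta>0$. Its second difference there is $-2\eta\varepsilon^2+o(\varepsilon^2)<0$, a contradiction.

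(1) The gradient is homogeneous of degree zero, so it is Lipschitz on the convex set of strictly positive $x$ with $xe\geqslant1/2$. It extends to a Lipschitz function on the closure, and the first-order Taylor estimate for $V$ extends with it. Hence $\kappa_2$ is bounded on $\Pi$. Apply Theorem 2 and (9).

(2) Otherwise $V$ would agree on $\mathbb R^n_+$ with the support function of the body. That function is $C^2$ away from the origin, and its gradient on unit vectors is the inverse Gauss map (Schneider 2014, §2.5). The gradient would be Lipschitz and nonconstant on $\Pi^+$, contrary to part (1). □

**Proof of Theorem 3.** Suppose that $S=\overline U$ satisfies (2) and has at least two points. It contains no segment, as one sees by applying (2) at the midpoint and adding the two inequalities. For strictly positive $x$, the maximizers of $xu$ over $U$ form a convex subset of $S$. So there is one maximizer $u(x)=\nabla V(x)$, and it is continuous in $x$.

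The next step is modeled on the theory of sets of positive reach (Federer 1959). Fix $x\in\Pi^+$ and let $\tau=\frac12\min_ix_i$. The map $y\mapsto x-\tau\nu(u(y))$ sends the closed ball of radius $\tau$ about $x$ continuously into itself. By Brouwer's theorem, it has a fixed point $y$. Put $u=u(y)$. Then $x=y+\tau\nu(u)$, so
$$x(u-v)\geqslant\tau c|u-v|^2\qquad(v\in S).$$
In particular, $u=u(x)$. For admissible $\delta$ and $0<\varepsilon\leqslant1$,
$$B(x,\delta,\varepsilon)=\max_{v\in S}\{\varepsilon\delta(v-u)-x(u-v)\}\leqslant\frac{\varepsilon^2|x|^2}{4\tau c}.\tag{10}$$
Thus $\kappa_2$ is bounded on compact subsets of $\Pi^+$. Under full support, Theorem 2 and (9) give a contradiction.

Now let $n=2$. The vector $u$ is optimal at both $x-\tau\nu(u)$ and $x+\tau\nu(u)$. If $\nu(u)$ is not parallel to $x$, these two vectors span a cone with $x$ in its interior. Then $V$ is linear near $x$, and $\kappa_2(x)=0$.

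If $\nu(u)$ is parallel to $x$, then (2) and the optimality of $u$ force $\nu(u)=x/|x|$. In that case, (10) holds with $|x|$ in place of $\tau$, so $\kappa_2(x)\leqslant1/(4c)$. At a vertex of $\Pi$, every admissible direction is a multiple of the vertex, and $\kappa_2=0$. Hence $\kappa_2$ is bounded on $\Pi$, and Theorem 2 and (9) again give a contradiction.

The last assertion follows by combining the case $n=2$ with Theorem 1. □

**Proof of Theorem 4.** Let $v(p)=V(p,1-p)$. It is a maximum of analytic functions over compact parameter intervals, so its graph is subanalytic. A continuous subanalytic function on $[0,1]$ is analytic off a finite set and has a convergent Puiseux expansion on each side of each point (see Bierstone and Milman 1988). Since $v$ is Lipschitz, all nonconstant terms in these expansions have exponents at least one.

For $x=(p,1-p)$, homogeneity gives
$$B(x,\delta,\varepsilon)=(1+\varepsilon\delta e)\big[v(p+h)-v(p)-v'(p;h)\big],\qquad h=\varepsilon\,\frac{(1-p)\delta_1-p\delta_2}{1+\varepsilon\delta e}.$$
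As $\delta$ ranges over the admissible directions, $(1-p)\delta_1-p\delta_2$ ranges over $[-2p(1-p),2p(1-p)]$.

Suppose that an exponent in $(1,2)$ occurs at an interior point, and let $\gamma$ be the least such exponent. Then $\kappa_\gamma$ is finite on $\Pi$, vanishes off a finite set, and is positive somewhere. This contradicts Theorem 2.

Hence $v''$, where defined, is bounded near each interior point. The expansions at the endpoints show that $p^2(1-p)^2v''(p)$ is bounded there. At interior beliefs,
$$\kappa_2(x)=2p^2(1-p)^2\max\{v''(p-),v''(p+)\},$$
and $\kappa_2=0$ at the vertices. So $\kappa_2$ is bounded, and by Theorem 2 it vanishes. Therefore $v''=0$ off a finite set. □

**Proof of Lemma 2.** We use the following elementary fact, here and in the next proof:
$$2\sum_{j=1}^{D-2}|q_j|\leqslant q_0\quad\Longrightarrow\quad\sum_{j=0}^{D-2}q_jr^j=\sum_{\rho\in\mathcal P}c_\rho\,\rho(r)\ \text{ with }c_\rho\geqslant0,\ \sum_\rho c_\rho=q_0.\tag{11}$$
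To see it, give weight $2|q_j|$ to $1+\operatorname{sign}(q_j)r^j/2$ whenever $q_j\neq0$, and the remaining weight to $1$.

(1) *Reduction to one variable.* Let $\varphi_t$ be the tangent affine function of $\varphi$ at $t\in X$. The quadratic Taylor terms of $\varphi$ at these points form a compact subset of the open cone of positive definite forms. Some neighborhood of this subset lies in the convex hull of finitely many positive definite forms, each of which is a sum of squares of linear forms. (This observation goes back to Motzkin and Wasow 1953.)

Take these linear forms as the $\ell_i$. Add finitely many more so that their $j$th powers span the homogeneous polynomials of degree $j$ for $3\leqslant j\leqslant D$. Rescale them so that $|\ell_i(\xi-t)|\leqslant1$ on $X\times X$. For small $b>0$, subtracting $b\sum_i\ell_i^2$ leaves every quadratic Taylor term in the above neighborhood. Consequently,
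$$\varphi(\xi)=\varphi_t(\xi)+\sum_ip_i\big(\ell_i(\xi-t)\big),$$
where the $p_i$ are polynomials of degree at most $D$, depending on $t$, with $p_i(0)=p_i'(0)=0$ and $p_i''(0)\geqslant2b$. Their coefficients are bounded uniformly in $t$.

(2) *Truncation.* Put $c_i=p_i''(0)/(k+2C_0)$ and $q_i(s)=p_i(s)-c_iC_0s^2$. For large $k$, the polynomial $r\mapsto q_i''(r/k)$ has constant term $kc_i\geqslant b$, and its other coefficients are $O(1/k)$. By (11),
$$q_i''(r/k)=k\sum_\rho c_{i\rho}\,\rho(r),\qquad c_{i\rho}\geqslant0,\qquad\sum_\rho c_{i\rho}=c_i=O(1/k).$$
Let $\tilde q_i$ equal $q_i$ on $[-1/k,1/k]$ and continue along its tangent lines outside that interval. The function $W_\rho(\cdot,1/k)$ is $C^1$, with second derivative $k\rho(ks)$ inside the interval and zero outside. Hence $\tilde q_i-\sum_\rho c_{i\rho}W_\rho(\cdot,1/k)$ is affine, and
$$Q_t(\xi)=\varphi_t(\xi)+\sum_i\Big[\tilde q_i\big(\ell_i(\xi-t)\big)+c_iC_0\,\ell_i(\xi-t)^2\Big]$$
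has the form (5). It equals $\varphi$ near $t$.

(3) *Comparison.* There is an $r_0>0$, independent of $t$ and of large $k$, such that every $q_i$ is convex on $[-r_0,r_0]$. For $k>1/r_0$, we have $\tilde q_i\leqslant q_i$ on that interval. So $Q_t\leqslant\varphi$ wherever $\max_i|\ell_i(\xi-t)|\leqslant r_0$.

On the rest of $X$, strong convexity bounds $\varphi-\varphi_t$ below by a positive constant independent of $t$ and $k$. Meanwhile, $Q_t-\varphi_t=O(1/k)$ uniformly, because $\tilde q_i(0)=0$ and $\tilde q_i'=O(1/k)$. Thus $Q_t\leqslant\varphi$ on $X$ for large $k$. By compactness, finitely many of the $Q_t$ have maximum $\varphi$. □

**Proof of Theorem 5.** Apply Lemma 2 to $\varphi$ in the affine hull of $\Pi$, with $D=\deg\varphi$ and $C_0=0$. A *site* is a pair $\sigma=(i,\rho)$ with $0\leqslant i\leqslant L$ and $\rho\in\mathcal P$, or the extra symbol $*$.

(1) *The candidate.* Choose distinct beliefs $\pi_\sigma\in O\cap\Pi^+$, one for each site, and write $\pi=\pi_*$. Let $\varphi_\sigma$ be the tangent affine function of $\varphi$ at $\pi_\sigma$. By strict convexity, there is an $\eta>0$ such that $\varphi-\varphi_\sigma>2\eta$ on $\Pi\setminus O$ and at every $\pi_{\sigma'}$ with $\sigma'\ne\sigma$. Choose a neighborhood $N_\sigma$ of $\pi_\sigma$ in $\Pi$ on which
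$$\varphi-\varphi_\sigma<\eta,\qquad\varphi-\varphi_{\sigma'}>2\eta\quad(\sigma'\neq\sigma).$$

Because $n\geqslant3$, there is an $n\times2$ matrix $Z_0$ of rank two with $\pi Z_0=0$. Its columns and $e$ are linearly independent, since $\pi e=1$. Hence some $2\times n$ matrix $G$ satisfies $GZ_0=I$ and $Ge=0$.

For $i\geqslant1$, represent $\ell_i$ by a column vector with $\pi\ell_i=0$, and put $Z_i=[\ell_i,\ (\varepsilon/k)e]$. The number $\varepsilon\in(0,1]$ and the integer $k$ will be chosen below. For $\sigma=(i,\rho)$, let $D_\sigma$ be the positive diagonal matrix with $\pi D_\sigma=\pi_\sigma$, and put $Y_\sigma=D_\sigma^{-1}Z_i$.

The matrices $Y_\sigma$ are bounded uniformly in $\varepsilon$ and $k$. We can therefore fix $\mu>0$, independent of both, with $0\leqslant\mu W_\rho(xY_\sigma)\leqslant\eta$ on $\Pi$. On $\Pi$, define
$$f_*=\varphi_*+\eta,\qquad f_\sigma(x)=\varphi_\sigma(x)+\eta+\mu W_\rho(xY_\sigma),\qquad\widehat V=\max\Big\{\varphi,\ \max_\sigma f_\sigma\Big\},$$
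and extend $\widehat V$ homogeneously. Then $\widehat V=f_\sigma$ on $N_\sigma$ for every site, and $\widehat V=\varphi$ on $\Pi\setminus O$.

(2) *Available actions.* We claim that some $r_0>0$, independent of $\varepsilon$ and $k$, has the following property. Suppose that each row of $P$ sums to one and lies within $r_0$ of $\pi$. Suppose also that $c_\sigma\geqslant0$, that $\sum c_\sigma\leqslant r_0$, and that $h$ is affine. Then
$$x\mapsto h(x)+\sum_{\sigma=(i,\rho)}c_\sigma W_\rho(xPZ_i),\qquad x\in\Pi,\tag{12}$$
is the function $Q^a$, computed from $\widehat V$, of an action with positive probabilities.

Use $P$ as the transition matrix. Use an observation $R(\sigma)=c_\sigma D_\sigma/(\beta\mu)$ for each $c_\sigma>0$, and let $R(*)=I-\sum R(\sigma)$. For small $r_0$, all these probabilities are positive. Moreover, for every $x\in\Pi$, the posterior after observation $\sigma$ lies in $N_\sigma$, including when $\sigma=*$. Therefore $\beta\widehat V(xPR(\sigma))$ is $c_\sigma W_\rho(xPZ_i)$ plus a linear function, and $\widehat V(xPR(*))$ is linear. A suitable reward vector gives (12).

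Splitting observation $*$ into proportional copies gives all actions the same number of observations. It remains to write $\varphi$ and each $f_\sigma$ as finite maxima of functions (12). The affine function $f_*$ already has this form.

(3) *The polynomial.* For a function (5) with base point $t$, take $P=e\pi+\varepsilon(I-et)$. Its rows sum to one, and for $x\in\Pi$ and $i\geqslant1$,
$$xPZ_i=\varepsilon\big(\ell_i(x-t),\ 1/k\big).$$
So (5) has the form (12), with total weight at most $C/(\varepsilon k)$.

(4) *The sites.* Divide $[-1,1]$ into $k$ equal intervals $I_j$ with midpoints $r_j$. The function $r\mapsto s-rz$ changes sign at most once. Hence
$$W_\rho(s,z)=\max_{j,J}\Big\{\sum_{l\in J}\int_{I_l}(s-rz)\rho(r)\,dr+\int_{I_j}(s-rz)_+\rho(r)\,dr\Big\},$$
where $J$ ranges over the sets of indices not containing $j$. The first sum is linear in $(s,z)$. For large $k$, (11) applies to $r\mapsto\rho(r_j+r/k)$, and a change of variable gives
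$$\int_{I_j}(s-rz)_+\rho(r)\,dr=\frac1k\sum_{\tilde\rho\in\mathcal P}b_{\tilde\rho}\,W_{\tilde\rho}\big((s,z)K_j\big).$$
Here $(s,z)K_j=(s-r_jz,\ z/k)$, $b_{\tilde\rho}\geqslant0$, and $\sum b_{\tilde\rho}=\rho(r_j)\leqslant3/2$.

Following the idea of Turakainen (1969), take $P=e\pi+\varepsilon Y_\sigma K_jG$. Its rows sum to one, and $xPZ_0=\varepsilon xY_\sigma K_j$. Thus $f_\sigma$ is a finite maximum of functions (12) that use only the sites $(0,\tilde\rho)$, with total weight at most $3\mu/(2\varepsilon k)$.

In parts (3) and (4), $P-e\pi=O(\varepsilon)$ uniformly in $k$. Choose $\varepsilon$ small and then $k$ large, so that part (2) applies to all these functions. Then $\widehat V$ solves (1). □

**Proof of Lemma 3.** Delete the terms with zero weight. Add terms in which $T_{a\theta}$ is a constant map to an interior point, and compensate in $h_a$. In this way, every action has the same number $m$ of terms, with positive weights summing to $\beta$.

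Fix an action and drop its index. Put $p_\theta=c_\theta/\beta$ and $\bar T=\sum_\theta p_\theta T_\theta$. For $\eta>0$, define numbers $q_\theta$ and affine maps $\widehat T_\theta$ by
$$(1-\eta)q_\theta=p_\theta-\frac\eta m,\qquad(1-\eta)q_\theta\widehat T_\theta=p_\theta T_\theta-\frac\eta m\bar T.$$
Then $\sum q_\theta=1$ and $\sum q_\theta\widehat T_\theta=\bar T$. For small $\eta$, every $q_\theta$ is positive and every $\widehat T_\theta$ maps $X$ into its interior.

A state is a pair consisting of a vertex $y$ of $X$ and a label in $\{1,\dots,m\}$. Its reward is $h(y)$. The next label is $\theta$ with probability $q_\theta$. Given that label, the next vertex has independent coordinates and mean $\widehat T_\theta y$, so every vertex has positive probability. The observation equals the new label with probability $1-\eta$, and otherwise it is drawn uniformly from all labels. This model has full support.

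Let $\xi(\pi)$ be the mean vertex under belief $\pi$. Observation $\theta$ has probability $(1-\eta)q_\theta+\eta/m=p_\theta$. The posterior mean vertex is
$$p_\theta^{-1}\Big[(1-\eta)q_\theta\widehat T_\theta+\frac\eta m\bar T\Big]\xi(\pi)=T_\theta\,\xi(\pi).$$
By (6), the homogeneous extension of $v(\xi(\pi))$ solves (1). □

**Proof of Theorem 6.** Take $D=8$, so that $\mathcal P$ has 13 members, each of degree at most six. Put $w=\beta/100$, $K=2^d$, and $\gamma=8/(wK)$. Choose $d$ so large that
$$K>8,\qquad9\gamma<1,\qquad8^6\gamma(d+1)\leqslant w,\qquad wK^{1-\alpha}>6.\tag{13}$$
A positive integer $k$ will be chosen in part (5). Below, $\omega$ ranges over the finite words in the alphabet $\{0,\dots,K-1\}$, including the empty word, and $m$ denotes the length of $\omega$.

(1) *Cells and intervals.* We store a word as a position in a Cantor-type construction, a familiar device in the simulation of machines by dynamical systems (Moore 1990). List the points of $\{-1,1\}^d$ as $b_0,\dots,b_{K-1}$. Let $Z=[-2,2]^d$ and $E_j(\zeta)=b_j+\zeta/3$. The cubes $E_j(Z)$ lie in the interior of $Z$, are pairwise disjoint, and miss the ball $|\zeta|\leqslant1/4$. For $\zeta\in\mathbb R^d$ and $y\in\mathbb R$, define
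$$\chi_\emptyset(\zeta,y)=\big(y^2-16|\zeta|^2\big)_+^3,\qquad\chi_{\omega j}(\zeta,y)=\chi_\omega\big(3(\zeta-yb_j),y\big).$$
These functions are $C^2$, nonnegative, even, and homogeneous of degree six, and they vanish at $y=0$.

The support of $\chi_{\omega j}(\cdot,1)$ is the image under $E_j$ of the support of $\chi_\omega(\cdot,1)$. By induction, all these supports are pairwise disjoint subsets of $Z$. This has two consequences:

(a) At any point $(\zeta,y)$, at most one $\chi_\omega$ is nonzero.

(b) For $\zeta\in Z$, we have $\chi_{\omega j}(E_j\zeta,1)=\chi_\omega(\zeta,1)$, and $\chi_{\omega'}(E_j\zeta,1)=0$ if $\omega'$ does not end in $j$.

Also, $\chi_\omega(\zeta,y)=\chi_\emptyset(3^m(\zeta-yb_\omega),y)$ for some $b_\omega\in Z$. So its derivatives of order $l\leqslant2$ are $O(3^{lm})$ for $|y|\leqslant3$.

Let $S_j(r)=-1+(r+1+2j)/K$. Put $S_\omega=S_{\omega_1}\circ\dots\circ S_{\omega_m}$ and $I_\omega=S_\omega([-1,1])$. The intervals $I_{\omega j}$ divide $I_\omega$ into $K$ equal parts, from left to right.

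(2) *Auxiliary functions.* These will supply the linear terms in the subdivision of each $I_\omega$. For $\mu\in\mathbb R^8$ and $p(r)=\sum_{l=0}^7p_lr^l$, write $\langle\mu,p\rangle=\sum_l\mu_lp_l$. Define a linear map $\widehat S_j$ by $\langle\widehat S_j\mu,p\rangle=\langle\mu,p\circ S_j\rangle$. The absolute values of the coefficients of $S_j$ sum to at most one, and the same holds for each polynomial $S_j(r)^l$. Hence $\widehat S_j$ does not increase the maximum norm.

Choose $M$ so that the quadratic polynomials
$$h_\rho(s,z,\mu)=M+\langle\mu,(s-zr)\rho(r)\rangle,\qquad\rho\in\mathcal P,$$
are nonnegative on $[-3,3]^{10}$. On the box $[-3,3]^{d+11}$, define
$$G_\rho(s,z,\mu,\zeta,y)=\sum_\omega\gamma^m\chi_\omega(\zeta,y)\,h_\rho\big(2^{-m}s,\ 4^{-m}z,\ 2^{-m}\widehat S_{\omega_1}\cdots\widehat S_{\omega_m}\mu\big).$$
The first and second derivatives of $\chi_\omega$ vanish wherever $\chi_\omega$ does. By (a), the sum of the terms of length $m$ therefore has $C^2$ norm $O((9\gamma)^m)$. So $G_\rho$ is $C^2$.

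The linear map
$$T_j(s,z,\mu,\zeta,y)=\big(s/2,\ z/4,\ \widehat S_j\mu/2,\ 3(\zeta-yb_j)/8,\ y/8\big)$$
sends the box into its interior. It expands the ratio $\zeta/y$ while shrinking the box, a mechanism also used by Kruglikov and Rypdal (2006). By homogeneity, $8^6\gamma\,G_\rho\circ T_j$ is the sum of those terms of $G_\rho$ whose words end in $j$. All terms are nonnegative and at most one is nonzero, so
$$G_\rho=\max\Big\{\big(y^2-16|\zeta|^2\big)^3h_\rho,\ \ \max_j\,8^6\gamma\,G_\rho\circ T_j\Big\}.\tag{14}$$
The first entry is a polynomial of degree eight.

(3) *A library without kinks.* Let $M'=M/(1-8/K)$. For $(s,\zeta)\in[-2,2]^{d+1}$, define
$$F_\rho(s,\zeta)=\sum_\omega\chi_\omega(\zeta,1)\big[M'\gamma^m+w^{-m}J_\omega(s)\big],\qquad J_\omega(s)=\int_{I_\omega}(2^ms-r/k)_+\,\rho(r)\,dr.$$
Only the empty word contributes at $\zeta=0$, so
$$F_\rho(s,0)=M'+W_\rho(s,1/k).\tag{15}$$

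Define $\mu^j\in[-2,2]^8$ by $\langle\mu^j,p\rangle=\int_{-1}^{S_j(-1)}p(r)\,dr$. Since $S_\omega$ has slope $K^{-m}$ and $\gamma K/8=1/w$, a change of variable gives
$$G_\rho(s,1/k,\mu^j,\zeta,1)=\sum_\omega\chi_\omega(\zeta,1)\Big[M\gamma^m+w^{-m}\sum_{i<j}\int_{I_{\omega i}}(2^ms-r/k)\rho(r)\,dr\Big].$$
By (b) and $w\gamma=8/K$,
$$wF_\rho(s/2,E_j\zeta)=\sum_\omega\chi_\omega(\zeta,1)\Big[\frac8KM'\gamma^m+w^{-m}\int_{I_{\omega j}}(2^ms-r/k)_+\rho(r)\,dr\Big].$$
Add these two equations, noting that $M+8M'/K=M'$. For each $\omega$, the resulting sum of integrals is at most $J_\omega(s)$. Equality holds for some $j$, because $2^ms-r/k$ decreases in $r$. By (a), at most one word is active at $\zeta$. Hence
$$F_\rho(s,\zeta)=\max_j\big\{G_\rho(s,1/k,\mu^j,\zeta,1)+wF_\rho(s/2,E_j\zeta)\big\}.\tag{16}$$

(4) *Regularity.* In this part, constants may depend on $d$ and $k$, but not on $\omega$. The terms of $F_\rho$ that contain $M'$ sum to a $C^2$ function, as in part (2). Let $f_m$ be the sum of $w^{-m}\chi_\omega(\zeta,1)J_\omega(s)$ over the words of length $m$.

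Both $J_\omega$ and $J_\omega'$ are $O((2/K)^m)$ on $[-2,2]$, and $J_\omega'$ has Lipschitz constant at most $\frac32k4^m$. Because the supports are disjoint,
$$\sup|\nabla f_m|=O\big((6/(wK))^m\big),\qquad\operatorname{Lip}(\nabla f_m)=O\big(w^{-m}[4^m+(18/K)^m]\big)=O\big((6/w)^m\big).$$
The $\alpha$-Hölder seminorm of $\nabla f_m$ is therefore at most
$$\big(2\sup|\nabla f_m|\big)^{1-\alpha}\operatorname{Lip}(\nabla f_m)^\alpha=O\Big(\big(6/(wK^{1-\alpha})\big)^m\Big).$$
These bounds are summable by (13). Thus $F_\rho$ is $C^1$ with an $\alpha$-Hölder gradient.

(5) *Replacing polynomials by affine rewards.* List the 26 functions $F_\rho$ and $G_\rho/w$ as $f^\sigma$, each on its box $X_\sigma$. By (13), (14), and (16), each is a finite maximum of expressions
$$p+\sum_lc_l\,f^{\sigma_l}\circ L_l.$$
Here $p$ is a polynomial of degree at most eight, each $L_l$ is an affine map of $X_\sigma$ into the interior of $X_{\sigma_l}$, and
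$$c_l\geqslant0,\qquad\sum_lc_l\leqslant2w,\qquad\sum_lc_l\|L_l\|^2\leqslant2w.$$
The norm is the Euclidean operator norm of the linear part. We have used $\|T_j\|^2\leqslant d+1$, and the fact that the two maps in (16) have norm at most one. The polynomials, weights, and linear parts do not depend on $k$.

Put $v_\sigma(\xi)=f^\sigma(\xi)+C_0|\xi|^2$. Then $v_\sigma$ is a finite maximum of expressions
$$\varphi+\sum_lc_l\,v_{\sigma_l}\circ L_l,\qquad\varphi(\xi)=p(\xi)+C_0\Big(|\xi|^2-\sum_lc_l|L_l\xi|^2\Big).$$
Because $2w<1$, we can fix $C_0>0$, independently of $k$, so that each of the finitely many $\varphi$ has a positive definite Hessian on its box. Up to affine terms, these polynomials do not depend on $k$. We may therefore choose one $k$ for which Lemma 2 applies to all of them, with total weight at most $w$.

If $f^{\sigma'}=F_\rho$, then (15) gives $W_\rho(s,1/k)+C_0s^2=v_{\sigma'}(s,0)-M'$. For $|s|\leqslant1$, the point $(s,0)$ is interior to $X_{\sigma'}$. Substituting (5) for each $\varphi$, we find that every $v_\sigma$ is a finite maximum of expressions
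$$\text{affine}+\sum_lc_l\,v_{\sigma_l}\circ L_l,\qquad c_l\geqslant0,\qquad\sum_lc_l\leqslant3w,$$
where each affine map again takes values in the interior of the relevant box.

(6) *The POMDP.* On $X=\prod_\sigma X_\sigma$, put $v(\xi)=\sum_\sigma v_\sigma(\xi^\sigma)$. A term $v_{\sigma'}(L\xi^\sigma)$ differs by a constant from the value of $v$ at the interior point with block $\sigma'$ equal to $L\xi^\sigma$ and all other blocks zero. A sum of finite maxima is a finite maximum of sums. So $v$ satisfies (6), with total weight at most $78w<\beta$.

Lemma 3 now gives a full-support POMDP with $V(\pi)=v(\xi(\pi))$. By parts (2) and (4), $V$ has an $\alpha$-Hölder gradient on $\Pi$. It is not affine, because $\xi(\cdot)$ is onto $X$, and along a suitable segment $v$ equals $W_\rho(s,1/k)+C_0s^2$ plus a constant. □

**Proof of Theorem 7.** For strictly positive $x$ and $y$, let
$$\Delta(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i}$$
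be Hilbert's projective distance. It is additive along segments and does not increase under multiplication by a positive matrix (Birkhoff 1957). For $x,y\in\Pi^+$, each ratio $x_i/y_i$ lies between $\exp(-\Delta(x,y))$ and $\exp(\Delta(x,y))$, so $\|x-y\|_\infty\leqslant\Delta(x,y)$. Write $u=\nabla V$. The hypotheses imply that
$$L=\sup_{x\neq y\in\Pi^+}\frac{\|u(x)-u(y)\|_\infty}{\Delta(x,y)^\alpha}$$
is finite and positive.

If $a$ is optimal at $x\in\Pi^+$, then $V-Q^a$ has a minimum at $x$. By full support, both functions are differentiable there, so
$$u(x)=g^a+\beta\sum_\theta M^a_\theta\,u(xM^a_\theta).$$
The function $u$ is homogeneous of degree zero, and $\sum_\theta M^a_\theta e=e$. Hence, if one action is optimal at both $x$ and $y$,
$$\|u(x)-u(y)\|_\infty\leqslant\beta L\,\Delta(x,y)^\alpha.\tag{17}$$

Any segment $[x,y]\subset\Pi^+$ splits into at most $|A|$ consecutive pieces, each having an action that is optimal at both of its endpoints. To see this, choose an action optimal at $x$, and go to the last point of the segment at which it is optimal. If this point is not $y$, some action is optimal along a sequence that approaches it from the far side. That action is also optimal at the point, and it has not been used before. Repeat with it.

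Apply (17) to each piece. Additivity of $\Delta$ and concavity of $t\mapsto t^\alpha$ give
$$\|u(x)-u(y)\|_\infty\leqslant\beta L\,|A|^{1-\alpha}\Delta(x,y)^\alpha.$$
Thus $L\leqslant\beta|A|^{1-\alpha}L$, and therefore $|A|\geqslant\beta^{-1/(1-\alpha)}$. □
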